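# How Much Dependency Can Pooling Hide? Sharp Reverse Bounds for Conditional Geometric Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Yasaei Sekeh and Hero select features using a pooled lower bound $L$ on the conditional geometric mutual information $I$ between two features given the class label. We ask how large $I$ can be when $L\le\ell$ and there are $m$ classes. The smallest possible value of $1-I$ is exactly $2/(m+1)$ at $\ell=0$, and is asymptotic to $\frac{27}{16}(1-\ell)^3/(m-1)^2$ as $\ell\to1$. In between, it decays as a power of $m$ whose exponent is a staircase in $\ell$. There are thresholds $1=\ell_1>\ell_2>\cdots\to0$ such that the order is $m^{-1-1/n}$ for $\ell_{n+1}\le\ell<\ell_n$. Each threshold solves a finite-dimensional program, with $\ell_2=1/2$, $\ell_3=40\sqrt5-89$ and $\ell_n\sim\pi^2/(\log_2n)^2$. The same exponents govern the Bayes error for telling labeled data from its within-class permutation.

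## 1. Introduction

Filter methods for feature selection score features before any classifier is trained. A natural score for the redundancy of two features is their dependency given the class label. Since such a score is hard to estimate, it is often replaced by a bound, and one then needs to know how much the bound can miss.

Consider features $U,V$ and a label $Y\in[m]=\{1,\dots,m\}$ with priors $p_y$. Let $f_y$ be the joint density of $(U,V)$ in class $y$, and let $\tilde f_y$ be the product of its marginals. With $D$ the Henze–Penrose (HP) divergence, Yasaei Sekeh and Hero [1, Theorem 1] showed that

$$
I:=\sum_yp_yD(f_y,\tilde f_y)\ \ge\ L:=D\Big(\sum_yp_yf_y,\ \sum_yp_y\tilde f_y\Big). \tag{1}
$$

Here $I\in[0,1]$ is the conditional geometric mutual information (GMI). They rank features by $L$, which they estimate from one global minimal spanning tree (MST) on the data and a within-class permuted sample.

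For arbitrary pairs of densities, (1) has no converse. If $\mu\perp\nu$, the two equally weighted pairs $(\mu,\nu)$ and $(\nu,\mu)$ give $I=1$ and $L=0$. In (1), however, $\tilde f_y$ is determined by $f_y$. To hide from $L$, the dependency inside one class has to imitate a pattern that other classes create through their marginals. We measure how far this can go by

$$
\Delta_m(\ell)=\inf\{\,1-I:\ L\le\ell,\ \text{at most } m\text{ classes}\,\}. \tag{2}
$$

Thus $1-\Delta_m(\ell)$ is the best upper bound on $I$ that follows from $L\le \ell$. We prove the following.

| Range of $\ell$ | $\Delta_m(\ell)$ |
|---|---|
| $\ell=0$ | $2/(m+1)$ |
| $\ell_{n+1}\le\ell<\ell_n$, $n=1,2,\dots$ | $\Theta(m^{-1-1/n})$, with constants depending on $\ell$ |
| $\ell\to1$ | $(\frac{27}{16}+o(1))(1-\ell)^3/(m-1)^2$, uniformly in $m\ge2$ |

The middle line is the main result. The exponents that occur for $0<\ell<1$ are exactly $2,\frac32,\frac43,\dots$, and for small $\ell$ the exponent is $1+\Theta(2^{-\pi/\sqrt\ell})$. The lower bounds on $\Delta_m$ hold for all priors and feature dimensions. The matching examples need only scalar features.

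Section 2 discusses earlier work. Section 3 treats the two ends of the range, and Section 4 proves the staircase. Section 5 computes its first steps and extends it to the Bayes error. Section 6 concludes.

## 2. Related Works

The MST statistic of Friedman and Rafsky [3] estimates the HP divergence [4]. This led to empirical bounds on the Bayes error [5], to a multi-class version based on one global tree [6], and to the GMI [2]. The closest work to ours is [1], which proves (1). We know of no earlier converse to it.

The same two pooled densities appear in neural coding, where responses are shuffled within each stimulus [7, 8]. For the Kullback–Leibler divergence, the gap in (1) is the decoding cost $\Delta I$ of [7]. When $L=0$, the entropy identities used in that literature bound the Shannon conditional mutual information by $H(Y)$. The Bretagnolle–Huber inequality [9] then gives $1-I\ge1/(2m)$, so Theorem 1 below only sharpens a constant. That argument needs the pooled densities to be equal, and Theorem 4 shows that the order $1/m$ is false for every $\ell>0$.

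Joint ranges of two divergences evaluated on the same pair of distributions are studied in [10]. The reverse data processing inequalities of [11] bound the loss under a well-chosen quantizer. In our problem the processing is fixed, since it deletes the label, and a converse exists because of the product structure of $\tilde f_y$.

We use several classical devices. These are slicing by the size of a likelihood ratio [12], the one-time pad [13], a Hölder argument in the spirit of the Blakley–Roy inequality [14], and the sine eigenvector of the discrete Laplacian.

## 3. Reverse Bounds for the Geometric Measure

Let $g_y,h_y$ be the marginals of $f_y$, so that $\tilde f_y(u,v)=g_y(u)h_y(v)$. We discard classes with $p_y=0$, and write $f,\tilde f,g,h$ for the mixtures with weights $p_y$. Put $\phi(s,t)=2st/(s+t)$ and $\phi(0,0)=0$. The HP divergence in (1) is $D(F,G)=1-\int\phi(F,G)$, so

$$
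1-I=\sum_yp_y\int\phi(f_y,\tilde f_y),\qquad 1-L=\int\phi(f,\tilde f).
$$

The function $\phi$ is nondecreasing, 2-Lipschitz and subadditive in each argument separately. It satisfies $\phi(s,s)=s$ and $\min(s,t)\le\phi(s,t)\le2\min(s,t)$. Being jointly concave and homogeneous, it is also superadditive:

$$
\sum_i\phi(s_i,t_i)\le\phi\Big(\sum_is_i,\sum_it_i\Big), \tag{3}
$$

and likewise for integrals. Examples on finite alphabets are allowed, because spreading each symbol uniformly over its own unit interval gives scalar features with the same $I$ and $L$.

Let $P$ and $Q$ be the laws of $(Y,U,V)$ with densities $p_yf_y$ and $p_y\tilde f_y$. They agree on $(Y,U)$ and on $(Y,V)$. Define

$$
A=\frac{g_Y(U)}{g(U)},\qquad B=\frac{h_Y(V)}{h(V)},\qquad R=\frac{\tilde f(U,V)}{g(U)h(V)},\qquad W=\frac{\tilde f_Y(U,V)}{f_Y(U,V)}.
$$

The first three are positive and finite almost surely under both laws, and so is $W$ under $P$. Since $p_yf_y\le f$,

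$$
1-I=\mathbb E_P\,\phi(1,W),\qquad W\ge\frac{p_YAB}{R}\cdot\frac{\tilde f}{f}. \tag{4}
$$

We also have $A,B\le1/p_Y$ and $R\le\max_y1/p_y$, and

$$
\mathbb E_Q\frac1A,\quad \mathbb E_Q\frac1B,\quad \mathbb E_Q\frac1R,\quad \mathbb E_Q\frac RA,\quad \mathbb E_Q\frac RB\ \le\ 1. \tag{5}
$$

Each bound follows by substitution. For example, $\mathbb E_Q[R/A]\le\int\tilde f\,\sum_yp_yh_y/h=1$. The first two bounds also hold under $P$.

**Theorem 1.** *If $L=0$, then $1-I\ge2/(1+e^{H(Y)})$, where $H$ is the entropy in nats. Moreover $\Delta_m(0)=2/(m+1)$.*

**Proof:** If $L=0$ then $f=\tilde f$, so each of $p_Y,A,B,R$ has the same law under $P$ and $Q$. Their logarithms are integrable by the bounds above. The variable $Z=p_YAB/R\le1$ is the posterior probability of $Y$ computed under $Q$. Therefore

$$
\mathbb E_P\ln Z=\mathbb E_Q\ln Z=-H_Q(Y\mid U,V)\ge-H(Y).
$$

By (4), $1-I\ge\mathbb E_P[2Z/(1+Z)]$. The map $x\mapsto2e^x/(1+e^x)$ is increasing and convex on $x\le0$, so Jensen's inequality proves the first claim. In particular $\Delta_m(0)\ge2/(m+1)$.

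For equality, take $U,V$ independent and uniform on $[0,m)$, and let $Y\equiv\lfloor U\rfloor+\lfloor V\rfloor\pmod m$. Then $f=\tilde f$, and $W=1/m$ under $P$. $\square$

In this example every quantity $\delta_{yz}=\int f_y\tilde f_z/(f+\tilde f)$ estimated by Algorithm 1 of [1] equals $1/2$, just as if $U,V,Y$ were independent.

The next theorem applies to every value of $L$.

**Theorem 2.** *For every model with at most $m$ classes and every $\eta>0$,*

$$
1-L\le\Big(1+\frac1\eta\Big)(1-I)+\Big[\frac{16}{27}(1+\eta)(m-1)^2(1-I)\Big]^{1/3}. \tag{6}
$$

*As $\ell\to1$, uniformly in $m\ge2$,*

$$
\Delta_m(\ell)=\frac{27}{16}\,\frac{(1-\ell)^3}{(m-1)^2}\,\big(1+O(1-\ell)\big). \tag{7}
$$

**Proof:** Write $F_y=p_yf_y$, $G_y=p_y\tilde f_y$, $G_{-y}=\tilde f-G_y$ and $E_y=\{G_y<\eta F_y\}$. Subadditivity gives $1-L\le\sum_y\int\phi(F_y,\tilde f)$. Outside $E_y$,

$$
\phi(F_y,\tilde f)\le2F_y\le(1+1/\eta)\,\phi(F_y,G_y).
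$$

Since $st^2\le\frac4{27}(s+t)^3$, we have $\phi(s,t)^3\le\frac{32}{27}s^2t$. On $E_y$ we therefore use

$$
\phi(F_y,\tilde f)\le\phi(F_y,G_y)+\big(\tfrac{32}{27}F_y^2G_{-y}\big)^{1/3}.
$$

As $G_y>0$ almost everywhere on $\{F_y>0\}$, Hölder's inequality gives

$$
\sum_y\int_{E_y}(F_y^2G_{-y})^{1/3}\le\Big(\sum_y\int_{E_y}G_y\Big)^{1/3}\Big(\sum_y\int F_y\sqrt{G_{-y}/G_y}\Big)^{2/3}.
$$

On $E_y$ we have $G_y\le\frac{1+\eta}2\phi(F_y,G_y)$, so the first sum on the right is at most $\frac{1+\eta}2(1-I)$. By Cauchy–Schwarz, the second is at most

$$
\sum_{y\ne z}\sqrt{p_yp_z}\int f_y\sqrt{\frac{g_z}{g_y}}\sqrt{\frac{h_z}{h_y}}\ \le\ \sum_{y\ne z}\sqrt{p_yp_z}\ \le\ m-1.
$$

This proves (6).

For the matching example, fix $\epsilon,\xi\in(0,1/4)$ and take equal priors. Each feature lies in $[m]\times\mathbb R/\mathbb Z$, which we identify with an interval. For each $z$, choose disjoint arcs $C_{1z},\dots,C_{mz}$, where $C_{zz}$ has length $\xi$ and the others have length $2\epsilon/(m-1)$. In class $y$, choose $z=y$ with probability $1-\epsilon$, and otherwise choose $z\ne y$ uniformly. Put $U=(z,X)$ and $V=(z,X+X')$, where $X$ and $X'$ are independent and uniform on the circle and on $C_{yz}$ respectively.

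The bands with $y\ne z$ have total area $2\epsilon m$. On them $f=1/(2m)$ and $\tilde f\ge(1-\epsilon)^2/m$. Hence

$$
1-L\ge\tfrac43\epsilon(1-\epsilon)^2,\qquad 1-I\le2\sum_yp_y\int_{f_y>0}\tilde f_y\le2\xi+\frac{4\epsilon^3}{(m-1)^2}.
$$

Choosing $\epsilon$ with $\frac43\epsilon(1-\epsilon)^2=1-\ell$ and letting $\xi\to0$ gives the upper bound in (7).

For the lower bound, pass to the infimum in (6) with $\eta=1-\ell$. By the upper bound just proved, the first term on the right is $O((1-\ell)^2)$. Rearranging gives (7). $\square$

## 4. The Staircase of Exponents

By Theorems 1 and 2, $\Delta_m(\ell)$ lies between the orders $m^{-2}$ and $m^{-1}$. Its exact order is determined by the following finite problem. Informally, the integers $a$ and $b$ in it record how much each feature reveals about the label.

A *scheme of height $n$* has two ingredients. The first is a random triple $(J,a,b)$, with $J$ in a finite set and $a,b\in[n]$. Let $a',b'$ be conditionally independent given $J$, with the same conditional marginals as $a,b$, and put

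$$
S(k)=\Pr(a+b\le k),\qquad T(k)=\Pr(\min(a',b')\ge k).
$$

The second ingredient is a list of numbers $s_k,t_k\ge0$, for $2\le k\le n$, satisfying

$$
(\mathrm S_k):\ \sum_{i\le k}s_i\le S(k),\qquad\quad(\mathrm T_k):\ \sum_{i\ge k}t_i\le T(k).
$$

The *value* of the scheme is $\sum_k\phi(s_k,t_k)$. Define

$$
\ell_n=1-\max\{\text{value of a scheme of height }n\}. \tag{8}
$$

In particular $\ell_1=1$. The possible vectors $(S(k),T(k))_{k=2}^n$ form the convex hull of a compact subset of $\mathbb R^{2n-2}$. So the maximum is attained, and by Carathéodory's theorem $J$ needs at most $2n-1$ values.

To bound values from above, suppose that $\alpha\ge0$ is nonincreasing on $\{2,\dots,2n\}$ and $\beta\ge0$ is nondecreasing on $[n]$. Suppose also that $\phi(s,t)\le\alpha(k)s+\beta(k)t$ for all $s,t\ge0$ and $2\le k\le n$. Summation by parts in the constraints gives

$$
\text{value}\le\mathbb E\,\alpha(a+b)+\mathbb E\,\beta(\min(a',b')). \tag{9}
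$$

The last term is at most $\frac12\mathbb E[\beta(a)+\beta(b)]$. If $\beta$ extends to a concave function on $[1,n]$, it follows that

$$
\text{value}\le\mathbb E\big[\alpha(a+b)+\beta\big(\tfrac{a+b}2\big)\big]. \tag{10}
$$

By Cauchy–Schwarz, the required bound on $\phi$ holds whenever $\sqrt{\alpha(k)}+\sqrt{\beta(k)}=\sqrt2$.

**Theorem 3.** *The sequence $\ell_n$ is strictly decreasing, and*

$$
\frac{\pi^2}{(\log_2n+10)^2}\le\ell_n\le\frac{\pi^2}{(\log_2n+1)^2}. \tag{11}
$$

**Proof:** *Upper bound.* Let $d=\lfloor\log_2n\rfloor+1$. The *dyadic scheme* has $J\in[d]$ with weights $w_j$, and $a=b=2^{J-1}$. It has $s_{2^j}=w_j$ and $t_{2^j}=w_{j+1}$ for $1\le j<d$, and all other $s_k,t_k$ are zero. Put $w_0=w_{d+1}=0$. Since $\frac{s+t}2-\phi(s,t)\le(\sqrt s-\sqrt t)^2$,

$$
\ell_n\le\sum_{j=0}^d(\sqrt{w_{j+1}}-\sqrt{w_j})^2.
$$

For $w_j\propto\sin^2\frac{\pi j}{d+1}$, the sum equals $4\sin^2\frac\pi{2(d+1)}\le\pi^2/(d+1)^2$.

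*Lower bound.* Put $\ell=\pi^2/(\log_2n+10)^2<0.1$. On $[-\frac12,\frac16]$ let $\rho(x)=\ell+x^2$ and $\psi=\rho/(1-\rho)$. Let $x(\xi)$ solve $x'=\psi(x)$ with $x(0)=-\frac12$. The solution reaches $\frac16$ at time

$$
\int_{-1/2}^{1/6}\Big(\frac1\rho-1\Big)dx\ \ge\ \frac\pi{\sqrt\ell}-2-6-\frac23\ >\ \log_2n+1.
$$

For $1\le z\le2n$ we may therefore define

$$
\alpha(z)=\tfrac12\big(1-x(\log_2z)\big)^2,\qquad\beta(z)=\tfrac12\big(1+x(\log_2z)\big)^2.
$$

These functions have the required monotonicity, and $\sqrt\alpha+\sqrt\beta=\sqrt2$. Differentiating twice shows that $\beta$ is concave provided

$$
\frac{\psi(x)}{1+x}+\frac{2x}{(1-\rho(x))^2}\le\ln2.
$$

For $0\le x\le\frac16$, the left side is less than $0.15+0.44$. For $-\frac12\le x\le0$, it is at most $(0.1+x^2)/0.325-2|x|<0.31$. So (10) applies.

Take $0\le\xi\le\log_2n$, and put $x_0=x(\xi)$, $x_1=x(\xi+1)$ and $\delta=x_1-x_0\in(0,1)$. If $\ell+x_0x_1>0$, then

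$$
1+\delta=\int_{x_0}^{x_1}\frac{dx}{\rho}=\frac1{\sqrt\ell}\arctan\frac{\sqrt\ell\,\delta}{\ell+x_0x_1}\le\frac\delta{\ell+x_0x_1}.
$$

Hence, whatever its sign, $\ell+x_0x_1\le\delta/(1+\delta)\le\delta-\delta^2/2$. It follows that

$$
\alpha(2^{\xi+1})+\beta(2^\xi)=1-\delta+\tfrac12\delta^2+x_0x_1\le1-\ell.
$$

By (10), $\ell_n\ge\ell$.

*Strict decrease.* We use an operation called *promotion*. Consider a scheme of height $N$ with an atom $(j,a_0,b_0)$, where $a_0,b_0<N$. Put $r=a_0+b_0$, and suppose that either $r>N$ or $(\mathrm S_r)$ is strict. Move a small probability from this atom to each of $(j,a_0+1,b_0)$ and $(j,a_0,b_0+1)$. Among the numbers $S(k)$ and $T(k)$, only $S(r)$ decreases, so the same $s_k,t_k$ remain feasible.

With $c=\min(a_0,b_0)$, promotion makes $(\mathrm T_{c+1})$ strict. Indeed, one factor of $\Pr(a>c\mid j)\Pr(b>c\mid j)$ strictly increases, while the other does not decrease and is now positive.

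**Lemma 1.** *In an optimal scheme of height $N$, every $(\mathrm T_k)$ is an equality. Consequently $t_k=\Pr(\min(a',b')=k)$ for $2\le k\le N$.*

To prove the lemma, suppose otherwise, and let $k$ be the least index for which $(\mathrm T_k)$ is strict in some optimal scheme. Take such a scheme. Its value $\theta$ is less than 1 by (11).

Suppose $k=2$. Add a new value of $J$ with small weight $\epsilon$, on which $a=b=1$. Add $\epsilon$ to both $s_2$ and $t_2$, and then divide all weights and all $s_i,t_i$ by $1+\epsilon$. The result is a scheme. By (3) its value is at least $(\theta+\epsilon)/(1+\epsilon)>\theta$, a contradiction.

Suppose $k>2$. Since $(\mathrm T_{k-1})$ is an equality, $t_{k-1}>0$. Also $s_{k-1}>0$, as otherwise setting $t_{k-1}=0$ would contradict the choice of $k$. Transfer a small fraction of the vector $(s_{k-1},t_{k-1})$ to $(s_k,t_k)$. The scheme stays feasible, it stays optimal by (3), and $(\mathrm S_{k-1})$ is now strict.

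Let $r$ be the largest value not exceeding $k-1$ that $a+b$ takes with positive probability. Then $S(r)=S(k-1)$, so $(\mathrm S_r)$ is strict. Promoting an atom with sum $r$ makes $(\mathrm T_{c+1})$ strict, with $c+1\le r<k$. This contradiction proves the lemma.

A scheme of height $n$ is also one of height $n+1$, so $\ell_{n+1}\le\ell_n$. If equality held, an optimal scheme of height $n$ would be optimal at height $N=n+1$. Let $r$ be its largest value of $a+b$. For $k\ge r$ we have $T(k)=0$, so $t_k=0$ and we may set $s_k=0$. Then either $r>N$ or $\sum_{i\le r}s_i\le S(r-1)<S(r)$. Promoting an atom with sum $r$ now contradicts Lemma 1. $\square$

The intervals $[\ell_{n+1},\ell_n)$ are therefore nonempty and partition $(0,1)$.

**Theorem 4.** *Let $n\ge1$ and $\ell_{n+1}\le\ell<\ell_n$. There is a constant $C_n$, depending only on $n$, such that for all $m$,*

$$
\Big(\frac{\ell_n-\ell}{20}\Big)^7m^{-1-1/n}\ \le\ \Delta_m(\ell)\ \le\ C_n\,m^{-1-1/n}. \tag{12}
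$$

*Moreover $2^{1-\pi/\sqrt\ell}<1/n\le2^{11-\pi/\sqrt\ell}$.*

**Proof:** The last claim follows from (11).

*Lower bound.* We extract a scheme from any model in which $1-I$ is too small. Fix $0<\eta<(\ell_n-\ell)/20$, and put

$$
\tau=(m/\eta^2)^{1/n},\qquad\lambda(x)=1+\lfloor\log_\tau x\rfloor.
$$

Suppose that some model has $L\le\ell$ and $\Delta:=1-I\le\eta^5/(m\tau)$. Note that $\Delta>0$ by (4).

Let $a$ and $b$ be $\lambda(A/\eta)$ and $\lambda(B/\eta)$, clipped to $[n]$. They are functions of $(Y,U)$ and $(Y,V)$ respectively. So if $(J,a,b)$ has the law of $(Y,a,b)$ under $P$, then $(a',b')$ has the law of $(a,b)$ under $Q$. Define

$$
\mathcal E=\{p_Y>\eta/m,\ A\ge\eta,\ B\ge\eta\},
$$

$$
\mathcal E_P=\mathcal E\cap\{W\le\Delta/\eta\},\qquad\mathcal E_Q=\mathcal E\cap\{R\le A/\eta,\ R\le B/\eta\}.
$$

By (5) and Markov's inequality, $\mathcal E$ fails with probability at most $3\eta$ under either law, and $Q(\mathcal E_Q^c)\le5\eta$. Since $\Delta/\eta\le1$ and $\mathbb E_P\min(1,W)\le\Delta$, we also have $P(\mathcal E_P^c)\le4\eta$. On $\mathcal E$, both $A/\eta$ and $B/\eta$ lie in $[1,\tau^n)$, so no clipping occurs. In particular,

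$$
\lambda(R)\le\min(a,b)\quad\text{on }\mathcal E_Q. \tag{13}
$$

Let $\Omega=\{(u,v):\tilde f>0,\ \tilde f\ge\eta f\}$. On $\mathcal E_P\cap\Omega$, (4) gives $\Delta/\eta\ge\eta^2AB/(mR)$. Hence

$$
R\ge\frac{\eta^5}{m\Delta}\cdot\frac A\eta\cdot\frac B\eta\ge\tau\cdot\tau^{a-1}\cdot\tau^{b-1},
$$

which means that

$$
\lambda(R)\ge a+b\quad\text{on }\mathcal E_P\cap\Omega. \tag{14}
$$

Now $R$ depends only on $(u,v)$, so the sets $\Omega_k=\Omega\cap\{\lambda(R)=k\}$, $k\in\mathbb Z$, do not involve the label. Put

$$
s_k=P(\mathcal E_P\cap\Omega_k),\qquad t_k=Q(\mathcal E_Q\cap\Omega_k).
$$

By (13) and (14), $s_k=0$ for $k<2$ and $t_k=0$ for $k>n$. The same two relations give $(\mathrm S_k)$ and $(\mathrm T_k)$ for $2\le k\le n$. Thus $\sum_k\phi(s_k,t_k)\le1-\ell_n$.

Outside $\Omega$ we have $\phi(f,\tilde f)\le2\eta f$. By (3) and the Lipschitz property,

$$
1-L\le2\eta+\sum_k\phi\big(P(\Omega_k),Q(\Omega_k)\big)\le2\eta+(1-\ell_n)+2(4\eta+5\eta)<1-\ell.
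$$

This is a contradiction. Every model with $L\le\ell$ therefore has $1-I>\eta^5/(m\tau)\ge\eta^7m^{-1-1/n}$. Now let $\eta$ increase to $(\ell_n-\ell)/20$.

*Upper bound.* We turn an optimal scheme of height $n+1$ into a model. Suppose $J$ takes $M\le2n+1$ values, with weights $w_j$. The constraints $(\mathrm S_k)$ express a stochastic domination. By quantile coupling, we can adjoin a variable $K\in\{2,\dots,n+1,\infty\}$ with $K\ge a+b$ and $\Pr(K=k)=s_k$ for finite $k$.

Fix an integer $q\ge1$. The labels are the triples $y=(j,\sigma,\omega)$, with $\sigma\in\{0,1\}^n$ and $\omega\in\mathbb Z_q^n$, and the priors are $w_j(2q)^{-n}$. Each feature is an array over $\mathbb Z_q$ with $n$ positions and three slots per position. We write $U=(U_r^c)$ and $V=(V_r^c)$, where $r\in[n]$ and $c\in\{0,1,2\}$.

In class $(j,\sigma,\omega)$, draw $(a,b,K)$ conditionally on $J=j$. If $K<\infty$, draw $(U,V)$ uniformly from the solutions of

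$$
U_r^{\sigma_r}=\omega_r\ \ (r<a),\qquad V_r^{\sigma_r}=\omega_r\ \ (r<b), \tag{15}
$$

$$
V_r^{1-\sigma_r}=U_r^{1-\sigma_r}\quad(\min(a,b)\le r<K), \tag{16}
$$

$$
V_r^2=U_r^2+\omega_r\quad(\max(a,b)\le r\le n). \tag{17}
$$

If $K=\infty$, keep (15), and replace (16) and (17) by the $2n$ equations $V_r^c=U_r^c$ for $c\ne\sigma_r$.

Call the equations other than (15) *links*. Each link ties one symbol of $V$ to one symbol of $U$, in a slot $c\ne\sigma_r$, and different links use different symbols. So given $(y,a,b,K)$, each feature separately is uniform subject only to (15). In particular, under $\tilde f_y$ all symbols in slots $c\ne\sigma_r$ are independent and uniform.

When $K<\infty$, the number of links is

$$
\big(K-\min(a,b)\big)+\big(n+1-\max(a,b)\big)=n+1+K-a-b\ge n+1.
$$

When $K=\infty$, it is $2n\ge n+1$. There are at most $(n+1)^3$ triples $(a,b,K)$. A union bound gives

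$$
1-I\le2\sum_yp_y\,\tilde f_y(\operatorname{supp}f_y)\le2(n+1)^3q^{-(n+1)}. \tag{18}
$$

It remains to bound $L$. Let $\nu_k$ be the following law of $(U,V)$, with independent positions. At a position $r\ge k$, the six symbols are independent and uniform. At a position $r<k$, a slot $c\in\{0,1\}$ is chosen uniformly, and the six symbols are uniform subject to $U_r^c=V_r^c$.

Under $Q$, condition on $(J,a',b')$ and average over $(\sigma,\omega)$. The result is $\nu_{\min(a',b')}$. By Lemma 1, $\tilde f\ge\sum_kt_k\nu_k$.

Under $P$, condition on $(J,a,b,K)$ with $K<\infty$, and average in the same way. For $r<\min(a,b)$, (15) ties the uniformly chosen slot $\sigma_r$. For $r\ge\min(a,b)$, the symbol $\omega_r$ occurs in exactly one equation, and averaging over $\omega_r$ removes that equation. What remains at such a position is the tie (16) if $r<K$, and nothing otherwise. The result is $\nu_K$, so $f\ge\sum_ks_k\nu_k$.

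By (3), $\phi(f,\tilde f)\ge\sum_k\phi(s_k,t_k)\nu_k$. Hence $L\le\ell_{n+1}\le\ell$.

The model has $M(2q)^n$ classes. For $m\ge M2^n$, take $q=\lfloor\frac12(m/M)^{1/n}\rfloor$ in (18). For smaller $m$, use $\Delta_m\le1$. This proves (12). $\square$

For $\ell_{n+1}<\ell<\ell_n$, the same order holds with $m$ equally likely classes. Fix $\delta=(\ell-\ell_{n+1})/4$ and, for large $m$, take the largest $q$ with $M(2q)^n\le\delta m$. Repeat each class $\lfloor mp_y\rfloor$ times, and give the remaining classes densities concentrated arbitrarily close to a diagonal. At most $\delta$ of the prior mass has moved, so $L$ increases by at most $4\delta$.

## 5. Examples

**The first step.** We have $\ell_2=1/2$. At height 2,

$$
\phi(s_2,t_2)\le\tfrac12(s_2+t_2)\le\tfrac12\big(\Pr(a=1)+\Pr(a=2)\big)=\tfrac12,
$$

and the dyadic scheme with equal weights attains this value. The exponent therefore jumps from $3/2$ to $2$ exactly at $\ell=1/2$.

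**The second step.** We have $\ell_3=40\sqrt5-89\approx0.4427$. Take three values of $J$, with weights $(w_1,w_2,w_3)\propto(1,2\sqrt5,4)$. On these, let $(a,b)$ be respectively $(1,1)$, uniform on $\{(1,2),(2,1)\}$, and $(3,3)$. The choice $(s_2,t_2)=(w_1,w_2/4)$ and $(s_3,t_3)=(w_2,w_3)$ has value $90-40\sqrt5$.

For the converse, put $c=72-32\sqrt5$, so that $\sqrt c+\sqrt{5c/4}=\sqrt2$. Apply (9) with $\alpha(2)=\beta(3)=5c/4$ and $\alpha(3)=\beta(2)=c$, and with all other values zero. Given $J$, let $z_2,z_3,z_4$ be the probabilities that $a+b$ is $2$, $3$, and at least $4$. The conditional contribution to (9) is at most

$$
c\Big[\tfrac54z_2+z_3+\big(\tfrac12z_3+z_4\big)^2+\tfrac14z_4^2\Big].
$$

This is convex on the simplex and equals $5c/4=90-40\sqrt5$ at each vertex, which proves the claim.

**Bayes error.** Suppose an observation is drawn from $P$ or from $Q$ with equal probability. The Bayes error for deciding which is $\frac12\int\min(f,\tilde f)$ when the label is hidden. It is $\frac12\sum_yp_y\int\min(f_y,\tilde f_y)$ when the label is shown. This is problem (2) with $\phi=\min$, that is, with total variation in place of the HP divergence.

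Define $\ell_n^{\rm TV}$ by (8) with $\phi=\min$. Apply (10) with $\beta(z)=\log_2z/\log_2(2n)$ and $\alpha=1-\beta$, and compare with the dyadic scheme with equal weights. This gives

$$
\frac1{\log_2n+1}\le\ell_n^{\rm TV}\le\frac1{\lfloor\log_2n\rfloor+1}.
$$

The proofs of Lemma 1, of strict decrease, and of (12) use only positivity of the thresholds and the properties of $\phi$ listed up to (3). The minimum has all of these properties, so (12) holds for total variation with the thresholds $\ell_n^{\rm TV}$.

In particular $\ell_{2^k}^{\rm TV}=1/(k+1)$. For each fixed $k\ge1$, if the pooled densities are required to be within total variation distance $1/(k+1)$, then the smallest possible Bayes error with the label shown is

$$
\Theta\big(m^{-2^k/(2^k-1)}\big).
$$

## 6. Conclusion

We determined how much conditional dependency can be hidden from the pooled criterion of [1]. The answer is exact at $\ell=0$, has a sharp leading constant as $\ell\to1$, and has the exact order in $m$ for every $\ell$ in between. A small value of $L$ does restrict $I$, but with many classes it does not certify that two features are nearly conditionally independent. The results concern population quantities and impose no smoothness on the densities. We characterized every threshold $\ell_n$ by a finite program, but obtained closed forms only for $n\le3$.
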